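# The price of non-identical distributions in empirical regression: sharp bounds for the independent case

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much can be lost, in distribution-free regression with the square loss, when an i.i.d. sample is replaced by independent observations with different laws and the error is measured under the average law.

We first prove a comparison inequality for every bounded family of functions, with no complexity assumption. If some estimator reaches excess risk $\varepsilon$ with $m$ i.i.d. observations, then $m/\sqrt\varepsilon+\varepsilon^{-1}\log(e/\varepsilon)$ independent observations suffice for excess risk $O(\varepsilon)$. Rates $n^{-\theta}$ with $1/2<\theta<1$ carry over with no loss.

We then show that the loss is real, and that the worst case is the single-index model in the plane. For models with $k$ indices and an $s$-Hölder link, set $p=k/s$. We prove that the minimax excess risk is of order $n^{-1/\max\{1+p/2,\,p-1/2\}}$ for i.i.d. samples and, in dimension at least $2k$, of order $n^{-1/\max\{1+p/2,\,p\}}$ for independent samples (up to a logarithm if $p=2$). The first formula also gives the misspecified minimax rate for ordinary Hölder classes, whose transition occurs at $p=3$. As a consequence, we describe all the pairs of nonparametric exponents that the two sampling schemes can have.

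KEYWORDS: empirical regression, non-identically distributed samples, distribution-free estimates, minimax regret, multi-index models

MSC2020: 62G08, 62C20, 68Q32

## 1 Introduction

We state the question, describe the example that decides it, and review earlier work.

### 1.1 Description of the problem

Let $\mathcal F$ be a nonempty family of measurable functions $\mathcal X\to[-1,1]$. All families are assumed pointwise measurable: their members are pointwise limits of sequences from one countable subfamily. Let $(X_i,Y_i)_{i\le n}$ be independent random variables in $\mathcal X\times[-2,2]$, with laws $P_1,\dots,P_n$. The *average measure* and the risk are

$$P=\frac1n\sum_{i=1}^nP_i,\qquad R(f)=\int (y-f(x))^2\,P(\mathrm dx,\mathrm dy).$$

If $\Phi_i$ is the regression function of $Y_i$ on $X_i$, then $R(f)$ differs by a constant from $\frac1n\sum_i\int|f-\Phi_i|^2\,\mathrm d\mathbb P_{X_i}$. This is the error studied by Barrera and Gobet [BG19]. The minimax excess risk, or *regret*, is

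$$\mathcal E_n^{\rm ind}(\mathcal F)=\inf_{\widehat f}\ \sup_{P_1,\dots,P_n}\Big\{\mathbb E R(\widehat f)-\inf_{f\in\mathcal F}R(f)\Big\}.\tag{1.1}$$

The estimator may be randomized and need not belong to $\mathcal F$. Restricting the supremum to $P_1=\dots=P_n$ defines $\mathcal E_n^{\rm iid}(\mathcal F)$. We have $0\le\mathcal E_n^{\rm iid}\le\mathcal E_n^{\rm ind}$, and $\mathcal E_n^{\rm iid}$ is nonincreasing in $n$.

Barrera and Gobet showed that the regression bounds obtained by symmetrization survive without identical distributions, once they are written for the average measure. They proposed extending i.i.d. learning theory more broadly in this way. We ask how far this can go: **how much larger than $\mathcal E_n^{\rm iid}(\mathcal F)$ can $\mathcal E_n^{\rm ind}(\mathcal F)$ be?**

### 1.2 An example in which identical distribution matters

Let $\mathcal F$ consist of the functions $x\mapsto g(w\cdot x)$ on $[0,1]^2$, where $w\in[-1,1]^2$ and $g$ lies in a Hölder ball of exponent $1/3$. We will prove that

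$$\mathcal E_n^{\rm iid}(\mathcal F)\asymp n^{-2/5},\qquad \mathcal E_n^{\rm ind}(\mathcal F)\asymp n^{-1/3}.$$

Informally, the reason is as follows. Suppose that the fine oscillations of some $g(w\cdot x)$ help to predict $Y$. Then responses in the same thin strip orthogonal to $w$ tend to agree. An estimator can profit from this by moving its prediction slightly towards the responses already seen in that strip. With i.i.d. data, the direction $w$ can be selected on a validation sample.

Suppose instead that each $P_i$ is carried by its own level set of $w\cdot x$. A new point drawn from $P$ shares a level set with one observation, but no two observations share one. Validation then reveals nothing about $w$. Section 3.3 shows that every other method fails as well.

### 1.3 Background results in the literature

The distribution-free theory of least squares for i.i.d. samples is presented in [GKKW02]. Deviation inequalities for VC families under independent sampling appear in [BG19] and [HK22]. These results concern procedures controlled by uniform deviations, and do not compare the best procedures in the two settings. For discrete distributions, Garg, Pabbaraju, Shiragur and Valiant [GPSV23] showed that learning the average law has the i.i.d. sample complexity, while testing it is sensitive to the number of draws per source. Coincidences between observations play a similar role here.

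The closest work on the i.i.d. regret is by Rakhlin, Sridharan and Tsybakov [RST17]. For families with entropy $O(r^{-p})$ at radius $r$, they proved the upper bounds $n^{-2/(2+p)}$ for $p<2$ and $n^{-1/p}$ for $p>2$. In the second range they gave a family with regret at least of order $n^{-1/(p-1)}$. In well-specified models the rate is $n^{-2/(2+p)}$ for all $p$ [Sto82, YB99]. To our knowledge, the distribution-free regret of Hölder classes with $p>2$ was not known.

Several tools below come from earlier work. The star estimator is due to Audibert [Aud07], and its analysis by offset Rademacher averages to Liang, Rakhlin and Sridharan [LRS15]. Lemma 2.4 adapts that analysis to the average measure. Aggregation over a grid of indices was used in [GL07], and the small advantage given by memorization is familiar in weak learning [GKS95]. Two devices are adapted from distribution testing: masking light points by heavy ones [Val11, DK16], and dividing by counts from an independent sample [DK16].

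**Contribution.** There are three main results.

1. *A comparison for all families.* Dropping identical distribution costs at most a factor of order $\varepsilon^{-1/2}$ in sample size, apart from an additive near-parametric term (Theorem 2.1). The cost is smaller, or absent, for faster rates (Theorem 2.2).
2. *The i.i.d. regret of Hölder and multi-index models.* It equals the well-specified rate up to $p=3$, and is of order $n^{-2/(2p-1)}$ beyond (Theorem 3.1). For these classes this improves both the upper and the lower rates of [RST17].
3. *A separation of the largest possible size.* Multi-index models attain the comparison bounds (Theorem 3.2), which leads to the exact region of exponents (Corollary 3.3).

### 1.4 Notation and organisation of the paper

i) The letters $c,C$ denote positive constants that may change from line to line. The $\sigma_i$ are independent Rademacher variables. Estimators can be truncated to $[-2,2]$ without increasing their risk.

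ii) Given $x_{1:n}$, we write $\|h\|_n^2=\frac1n\sum_ih(x_i)^2$ and $\langle\sigma,h\rangle_n=\frac1n\sum_i\sigma_ih(x_i)$. The empirical measure of the sample is $A_n$, and the empirical risk is $R_n$.

iii) $H(r)$ is the supremum, over finitely supported probabilities $\mu$, of the logarithm of the $r$-covering number of $\mathcal F$ in $L^2(\mu)$, with centres in $\mathcal F$. We also set
$$\mathrm{Rad}_n(r)=\sup_{x_{1:n},\ f_0\in\mathcal F}\ \mathbb E\sup_{f\in\mathcal F:\ \|f-f_0\|_n\le r}\langle\sigma,f-f_0\rangle_n.$$

iv) We use the following standard facts.

- *Contraction* [MZ03]. If the functions $\varphi_i$ are $L$-Lipschitz and $\chi$ is bounded, then $\mathbb E\sup_h\{\sum_i\sigma_i\varphi_i(h_i)+\chi(h)\}\le\mathbb E\sup_h\{L\sum_i\sigma_ih_i+\chi(h)\}$.
- *Concentration* [BLM13, Theorem 6.10]. If $S$ is convex and $L$-Lipschitz on $\mathbb R^n$, then $\mathbb P(S(\sigma)>\mathbb ES(\sigma)+t)\le e^{-t^2/(8L^2)}$.
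- *Chaining* [Wai19, Chapter 5]. For $0\le t_0\le r$, we have $\mathrm{Rad}_n(r)\le Ct_0+Cn^{-1/2}\int_{t_0}^r\sqrt{H(t)}\,\mathrm dt$.
- *Fano's inequality* [Tsy09, Chapter 2]. If $M\ge2$ laws have pairwise Kullback–Leibler divergences at most $K$, every test has maximal error at least $1-(K+\log2)/\log M$.

**Organisation of the paper.** Section 2 proves the comparison inequalities. Section 3 computes the two rates for multi-index models and deduces that the inequalities are sharp.

## 2 Comparison of the independent and the i.i.d. cases

This section shows that a small i.i.d. regret, whichever estimator achieves it, forces bounds on $H$ and $\mathrm{Rad}_n$. These bounds in turn control the independent case.

### 2.1 Bounds valid for every family (Theorems 2.1 and 2.2)

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every $\mathcal F$ and all $1\le m\le n$,*

$$\mathcal E_n^{\rm ind}(\mathcal F)\le C\Big(\mathcal E_m^{\rm iid}(\mathcal F)+\frac{m^2}{n^2}+\frac{\log(en)}n\Big).\tag{2.1}$$

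More can be said when the i.i.d. regret is controlled at all sample sizes. Define

$$\Psi(a)=\begin{cases}a,&1<a\le2,\\ 2a-2,&2\le a\le5/2,\\ a+1/2,&a\ge5/2.\end{cases}$$

**Theorem 2.2.** *If $\mathcal E_n^{\rm iid}(\mathcal F)=O(n^{-1/a})$ for some $a>1$, then*

$$\mathcal E_n^{\rm ind}(\mathcal F)=O\big(n^{-1/\Psi(a)}\big),$$

*with an additional factor $\log n$ when $a=2$.*

**Remark 2.3.** Both bounds are achieved by the star estimator defined below, which needs no knowledge of $m$ or $a$. When $\mathcal F$ is convex, they hold for ordinary least squares over $\mathcal F$.

### 2.2 Preliminaries

Let $\mathcal G$ be a family of functions bounded by $2$. Choose $\widehat g\in\mathcal G$ minimizing $R_n$ up to $1/n$. Then choose $\widehat f$ minimizing $R_n$, up to $1/n$, over

$$\mathcal S=\{\lambda\widehat g+(1-\lambda)g:\ g\in\mathcal G,\ \lambda\in[0,1]\}.$$

This is the *star estimator*. Pointwise measurability allows measurable choices. If $\mathcal G$ is convex, one can take $\widehat f=\widehat g$.

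**Lemma 2.4.** *For any $P_1,\dots,P_n$, the quantity $\mathbb ER(\widehat f)-\inf_{\mathcal G}R$ is at most:*

*(a) $CD/n$, if $\mathcal G$ lies in a vector space of dimension $D\ge1$;*

*(b) $C\log(eM)/n$, if $\mathcal G$ has $M$ elements;*

*(c) $C\big(r^2+(1+H(r))/n+\mathrm{Rad}_n(r)\big)$ for every $r>0$, if $\mathcal G=\mathcal F$;*

*(d) $C_{A,p}\,n^{-1/\max\{1+p/2,\,p\}}$, multiplied by $\log(en)$ when $p=2$, if $\mathcal G=\mathcal F$ and $H(r)\le Ar^{-p}$ for all $r>0$.*

*Proof.* ▷ *An empirical inequality.* Fix $g\in\mathcal G$. For $f\in\{g,\widehat f\}$, the midpoint of $f$ and $\widehat g$ belongs to $\mathcal S$. Moreover, $R_n(f)$ and $R_n(\widehat g)$ are at most $R_n(g)+1/n$. The parallelogram identity gives

$$\tfrac14\|f-\widehat g\|_n^2\le\tfrac12R_n(f)+\tfrac12R_n(\widehat g)-\inf_{\mathcal S}R_n\le R_n(g)-R_n(\widehat f)+\tfrac2n.$$

By the triangle inequality,

$$R_n(\widehat f)-R_n(g)\le\tfrac2n-\tfrac1{16}\|\widehat f-g\|_n^2.\tag{2.2}$$

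▷ *Symmetrization.* Let $\mathcal D=\{\lambda g_1+(1-\lambda)g_2-g:\ g_1,g_2\in\mathcal G,\ \lambda\in[0,1]\}$ and put $\psi_h=\frac{33}{32}h^2+2h(g-y)$. From (2.2),

$$R(\widehat f)-R(g)\le\tfrac2n+\sup_{h\in\mathcal D}\Big\{(P-A_n)\psi_h-\tfrac1{32}(P+A_n)h^2\Big\}.$$

In expectation, Jensen's inequality lets us replace $P$ by the empirical measure of an independent copy of the sample. Exchanging the $i$-th observation with its copy preserves both the joint law and the quadratic term. The expected supremum is therefore at most

$$2\,\mathbb E\sup_{h\in\mathcal D}\frac1n\sum_i\Big(\sigma_i\psi_h(X_i,Y_i)-\tfrac1{32}h(X_i)^2\Big).$$

As a function of $h(X_i)\in[-4,4]$, the term $\psi_h(X_i,Y_i)$ is $17$-Lipschitz. Contraction gives, with $c_0=1/544$,

$$\mathbb ER(\widehat f)-R(g)\le\frac2n+34\sup_{x_{1:n}}\mathbb E\sup_{h\in\mathcal D}\big\{\langle\sigma,h\rangle_n-c_0\|h\|_n^2\big\}.\tag{2.3}$$

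▷ *Unions of vector spaces.* Over a subspace of $\mathbb R^n$ of dimension at most $D$, with orthogonal projection $\Pi$, the inner supremum in (2.3) equals $|\Pi\sigma|^2/(4c_0n)$. If $Z$ is a standard Gaussian vector, then

$$\mathbb Ee^{|\Pi\sigma|^2/4}=\mathbb Ee^{\langle Z,\Pi\sigma\rangle/\sqrt2}\le\mathbb Ee^{|\Pi Z|^2/4}\le2^{D/2}.$$

Over a union of $M$ such subspaces, the expected supremum is thus at most $C(D+\log M)/n$. This proves (a). It also proves (b), where $\mathcal D$ lies in $M^2$ spaces of dimension at most $3$.

▷ *Introduction of a net.* Fix $x_{1:n}$ and an $r$-net $\mathcal N\subset\mathcal F$ with $\log|\mathcal N|\le H(r)$. Replacing $g_1,g_2$ by their nearest net points decomposes each $h\in\mathcal D$ as $h_0+h_1$. Here $\|h_1\|_n\le r$, and $h_0$ lies in one of $|\mathcal N|^2$ spaces of dimension at most $3$. Since $\|h\|_n^2\ge\frac12\|h_0\|_n^2-r^2$, the previous step, with $c_0/2$, handles $h_0$. Also,

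$$\langle\sigma,h_1\rangle_n\le\max_{f_0\in\mathcal N}\ \sup_{f\in\mathcal F:\ \|f-f_0\|_n\le r}\langle\sigma,f-f_0\rangle_n.$$

Each supremum on the right is convex and $r/\sqrt n$-Lipschitz in $\sigma$. By concentration and a union bound, the expected maximum is at most $\mathrm{Rad}_n(r)+Cr\sqrt{(1+H(r))/n}$. This proves (c).

For (d), take $r=n^{-1/(2+p)}$ in (c). Apply chaining with $t_0=0$ if $p<2$, and with $t_0=n^{-1/p}$ otherwise. □

### 2.3 Proof of Theorem 2.1

The main step is the following lower bound on the i.i.d. regret.

**Lemma 2.5.** *For all $1\le m\le n$, all $x_{1:n}$ and all $f_0\in\mathcal F$,*

$$\mathbb E\sup_{f\in\mathcal F}\big\{\langle\sigma,f-f_0\rangle_n-\|f-f_0\|_n^2\big\}\le2\,\mathcal E_m^{\rm iid}(\mathcal F)+49\,\frac{m^2}{n^2}.\tag{2.4}$$

If the $n$ points simply carried random labels, an estimator would gain about $m/n$ by memorizing its sample. We add about $m$ heavy points with pure-noise labels. A point seen once may then be heavy or light, and the possible gain falls to $(m/n)^2$.

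*Proof.* ▷ *A random law.* Put $\rho=m/n$. Let $B_1,\dots,B_n$ be independent Bernoulli$(\rho)$ variables, independent of $\sigma$. Define a measure on $\{1,\dots,n\}\times\{\pm1\}$ by

$$w(i,\xi)=\frac1n\mathbf 1_{\{\xi=\sigma_i\}}+\frac{B_i}{2m}.$$

Its total mass satisfies $|w|\ge1$ and $\mathbb E|w|=2$. Let $Q$ be the image of $w/|w|$ under $(i,\xi)\mapsto(x_i,f_0(x_i)+\xi)$, and let $R_Q$ be the risk under $Q$. For any function $f$, writing $h_i=(f-f_0)(x_i)$, set

$$\Gamma(f)=|w|\big(R_Q(f_0)-R_Q(f)\big)=\frac1n\sum_i\Big(2\sigma_ih_i-\big(1+B_i/\rho\big)h_i^2\Big).\tag{2.5}$$

By Jensen's inequality in $B$, the quantity $\frac12\mathbb E\sup_{\mathcal F}\Gamma$ is at least the left side of (2.4).

▷ *Poisson sampling.* Fix $\varepsilon>\mathcal E_m^{\rm iid}(\mathcal F)$ and a bounded estimator with i.i.d. regret at most $\varepsilon$. Given $(\sigma,B)$, draw independent Poisson counts $K_i^\xi$ with means $m\,w(i,\xi)$. Given also their total number, the resulting points, listed in random order, form an i.i.d. sample from $Q$.

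If there are at least $m$ points, let $\widetilde f$ be the estimator applied to the first $m$. Otherwise let $\widetilde f=f_0$. The first case has conditional probability at least $1/2$, since a Poisson variable with integer mean $m$ has median $m$. As $\sup_{\mathcal F}\Gamma\ge\Gamma(f_0)=0$, we get

$$\mathbb E\,\Gamma(\widetilde f)\ge\tfrac12\mathbb E\sup_{\mathcal F}\Gamma-2\varepsilon.\tag{2.6}$$

▷ *The gain at one point.* Write $K_i=(K_i^+,K_i^-)$. The triples $(\sigma_i,B_i,K_i)$ are independent. Fix $i$, and condition on the other triples and on all auxiliary randomness. Then $(\widetilde f-f_0)(x_i)=u(K_i)$ for a deterministic function $u$. Put $v^2=\mathbb E[u(K_i)^2\mid B_i=1]$.

Given $B_i=0$, the event $K_i=(0,0)$ is independent of $\sigma_i$. The other possible values of $K_i$ are $(l,0)$ and $(0,l)$ with $l\ge1$. For these,

$$\frac{\mathbb P(K_i=(l,0)\mid B_i=0)}{\mathbb P(K_i=(l,0)\mid B_i=1)}\le\frac{\frac12e^{-\rho}\rho^l/l!}{\frac12e^{-\rho-1}(\rho+\frac12)^l/l!}\le2e\rho,$$

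and likewise for $(0,l)$. Hence $|\mathbb E[\sigma_iu(K_i)\mid B_i=0]|\le2e\rho v$. The event $B_i=1$ contributes at most $\rho v$ to $\mathbb E[\sigma_iu(K_i)]$, so that $\mathbb E[\sigma_iu(K_i)]\le7\rho v$.

On the other hand, $\mathbb E[(B_i/\rho)u(K_i)^2]=v^2$. The $i$-th summand in (2.5) therefore has expectation at most $14\rho v-v^2\le49\rho^2$. Thus $\mathbb E\,\Gamma(\widetilde f)\le49\rho^2$. Combine this with (2.6) and let $\varepsilon$ decrease to $\mathcal E_m^{\rm iid}(\mathcal F)$. □

The entropy is controlled by the usual testing argument.

**Lemma 2.6.** *Let $\mu$ be a finitely supported probability, and let $f_1,\dots,f_M\in\mathcal F$ have pairwise $L^2(\mu)$-distances in $[t,5t]$, where $t>0$. If $\mathcal E_m^{\rm iid}(\mathcal F)\le t^2/8$, then $\log M\le2+17mt^2$.*

*Proof.* Under hypothesis $j$, let $X\sim\mu$ and let $Y\in\{\pm2\}$ have conditional mean $f_j(X)$. The excess risk of an estimator is then its squared distance to $f_j$. By Markov's inequality, choosing the nearest $f_j$ gives tests with maximal error at most $1/2+\eta$, for every $\eta>0$.

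The conditional probabilities of $Y$ lie in $[1/4,3/4]$. Bounding the divergence by the $\chi^2$-distance shows that two hypotheses have divergence at most $25mt^2/3$. Fano's inequality concludes. □

▷ *Bounding the entropy.* Set $\varepsilon=\mathcal E_m^{\rm iid}(\mathcal F)+m^2/n^2$ and $r=\sqrt{8\varepsilon}$. We may assume $r\le1$, since otherwise (2.1) is trivial. Fix $x_0\in\mathcal X$. Split $\mathcal F$ into at most $1+2/r$ subfamilies, on each of which $f(x_0)$ varies by at most $r$.

Let $\mu$ be finitely supported and let $t\ge r$. Suppose that $M$ members of one subfamily have pairwise $L^2(\mu)$-distances in $[t,4t]$. Under

$$\mu'=\frac{r^2}{t^2}\,\mu+\Big(1-\frac{r^2}{t^2}\Big)\delta_{x_0},$$

their distances lie in $[r,\sqrt{17}\,r]$. Lemma 2.6 gives $\log M\le2+17mr^2$. Taking maximal separated sets, we can therefore cover each ball of radius $2t$ in the subfamily by $\exp(2+17mr^2)$ balls of radius $t$. Iterating over $t=r,2r,4r,\dots$ up to the diameter gives

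$$H(r)\le C(1+m\varepsilon)\log(e/\varepsilon).$$

▷ *Conclusion.* Since $m/n\le\sqrt\varepsilon$ and $\varepsilon\ge n^{-2}$, we obtain

$$\frac{H(r)}n\le C\frac{\log(en)}n+C\varepsilon^{3/2}\log(e/\varepsilon)\le C\frac{\log(en)}n+C\varepsilon.$$

Lemma 2.5 gives $\mathrm{Rad}_n(r)\le r^2+49\varepsilon$. Now (2.1) follows from Lemma 2.4(c). □

### 2.4 Proof of Theorem 2.2

Suppose that $\mathcal E_m^{\rm iid}(\mathcal F)\le Am^{-1/a}$ for all $m$. Constants may now depend on $A$ and $a$.

If $a\ge5/2$, apply (2.1) with $m=\lceil n^{2a/(2a+1)}\rceil$. This gives the rate $n^{-1/(a+1/2)}$.

If $a<5/2$, put $p=2a-2$. For $t\le2$, apply Lemma 2.6 with $m=\lceil(8A/t^2)^a\rceil$. It shows that every ball of radius $2t$ in $\mathcal F$ is covered by $\exp(Ct^{-p})$ balls of radius $t$. Iteration over dyadic radii gives $H(r)\le Cr^{-p}$. Since $\max\{1+p/2,p\}=\Psi(a)$, Lemma 2.4(d) concludes. □

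## 3 Applications to Hölder and multi-index regression

We now compute both regrets for a classical model. In this section constants may depend on $d,k,s$.

### 3.1 Exact rates (Theorems 3.1 and 3.2)

Let $1\le k\le d$ and $s>0$, and put $\ell=\lceil s\rceil-1$ and $p=k/s$. Let $\Sigma^s$ be the set of functions $g:\mathbb R^k\to\mathbb R$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $1$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $1$. On $\mathcal X=[0,1]^d$, the *multi-index model* is

$$\mathcal M=\big\{x\mapsto g(Wx):\ g\in\Sigma^s,\ W\in[-1,1]^{k\times d}\big\}.$$

Fixing $W=[I_k,0]$ gives the ordinary Hölder class $\mathcal M_0\subset\mathcal M$.

**Theorem 3.1.** *For $\mathcal F=\mathcal M_0$ and for $\mathcal F=\mathcal M$,*

$$\mathcal E_n^{\rm iid}(\mathcal F)\asymp\begin{cases}n^{-2/(2+p)},&p\le3,\\ n^{-2/(2p-1)},&p\ge3.\end{cases}$$

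*The upper bound also holds when one is given three independent samples, each made of $n$ independent observations, which have the same average measure.*

**Theorem 3.2.** *If $d\ge2k$, then*

$$\mathcal E_n^{\rm ind}(\mathcal M)\asymp\begin{cases}n^{-2/(2+p)},&p<2,\\ n^{-1/p},&p>2.\end{cases}$$

*For $p=2$, the regret lies between $cn^{-1/2}$ and $Cn^{-1/2}\log(en)$.*

Since $\Psi(\max\{1+p/2,\,p-1/2\})=\max\{1+p/2,\,p\}$, these models attain the exponent in Theorem 2.2. For $p\ge3$, accuracy $\varepsilon$ requires of order $\varepsilon^{-p+1/2}$ i.i.d. observations and of order $\varepsilon^{-p}$ independent ones. Thus the square in (2.1) cannot be replaced by a larger power.

For a general family, let $a(\mathcal F)=\inf\{a>0:\mathcal E_n^{\rm iid}(\mathcal F)=O(n^{-1/a})\}$. Define $b(\mathcal F)$ in the same way from $\mathcal E_n^{\rm ind}$.

**Corollary 3.3.** *Let $1<a<\infty$. A family with $a(\mathcal F)=a$ and $b(\mathcal F)=b$ exists if and only if $a\le b\le\Psi(a)$.*

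**Remark 3.4** (Repeated draws)**.** By the last assertion of Theorem 3.1, the i.i.d. rate for $\mathcal M$ is recovered when each law is sampled three times and the grouping is known. This applies to the pooled multilevel Monte Carlo samples of [BG19, Section 1.2], with risk under their average measure, when the level sizes are multiples of three.

**Remark 3.5** (The role of the leading constant)**.** The entropy bound for Hölder balls [VW96, Theorem 2.7.1], together with a grid of matrices, gives a uniform $r$-net of $\mathcal M$ with at most $\exp(Cr^{-p})$ elements. Let $\Phi$ be the regression function of $P$. Lemma 2.4(b) on this net, with $r=n^{-1/(2+p)}$, gives for every $\lambda>1$

$$\mathbb E\|\widehat f-\Phi\|^2_{L^2(P)}\le\lambda\inf_{f\in\mathcal M}\|f-\Phi\|^2_{L^2(P)}+\frac{C\lambda}{\lambda-1}\,n^{-2/(2+p)}$$

under independent sampling. The separation thus concerns misspecified models and leading constant $1$. It is not visible in bounds with a fixed $\lambda>1$, such as [BG19, Theorem 3.1].

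### 3.2 Proof of Theorem 3.1

The regret is monotone in the family. It suffices to prove the upper bound for $\mathcal M$ and the lower bounds for $\mathcal M_0$.

#### 3.2.1 The upper bound

Let $D^1,D^2,D^3$ be the three samples, with common average measure $P$. The i.i.d. statement follows by splitting the sample. We may assume that $n$ is large. Let $\varepsilon$ be the claimed rate, so that

$$\varepsilon^{-1-p/2}\le n,\qquad\varepsilon^{1/2-p}\le n.\tag{3.1}$$

Until the last step, fix $W$ and $g\in\Sigma^s$, and regard all predictors as functions of $u=Wx\in[-d,d]^k$. Norms and inner products of functions are those of $L^2(P)$.

▷ *Dyadic approximations.* Let $\mathcal A_j$ be the partition of $[-d,d]^k$ into $N_j=2^{jk}$ equal cubes. Put $\alpha_j=2^{-js}=N_j^{-1/p}$ and $q_j=N_j/n$. Let $j_0$ and $J$ be the first indices with $\alpha_{j_0}\le\sqrt\varepsilon$ and $\alpha_J\le\varepsilon$.

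The function $\alpha\mapsto\alpha^{3-p}$ is monotone. Evaluating it at $\alpha_{j_0}$ and $\alpha_J$ and using (3.1), we find

$$q_{j_0}\le C\varepsilon,\qquad q_j\le C\varepsilon^{5/2}\alpha_j^{-3}\quad(j_0\le j\le J).\tag{3.2}$$

On each cube of $\mathcal A_j$, let $g_j$ be the Taylor polynomial of $g$ of degree $\ell$ at the centre. Then $|g-g_j|\le C\alpha_j$.

For $A\in\mathcal A_j$, let $\phi_A$ be the vector of monomials of degree at most $\ell$ in the coordinates that map $A$ onto the unit cube. Normalize it by a constant so that $|\phi_A|\le1$, and extend it by zero outside $A$. By equivalence of norms on polynomials,

$$g_j-g_{j-1}=\sum_{A\in\mathcal A_j}\theta_A\cdot\phi_A,\qquad|\theta_A|\le C\alpha_j.\tag{3.3}$$

▷ *A first estimator.* Let $\mathcal C$ be the convex set of piecewise polynomials of degree at most $\ell$ on $\mathcal A_{j_0}$ that are bounded by $2$. It contains $g_{j_0}$. Let $\widehat f_0$ be the least-squares estimator over $\mathcal C$ based on $D^1$, and put $\Delta=R(\widehat f_0)-\inf_{\mathcal C}R$. By Lemma 2.4(a) and (3.2), $\mathbb E\Delta\le C\varepsilon$.

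The midpoint of $\widehat f_0$ and $g_{j_0}$ belongs to $\mathcal C$, so

$$R(\widehat f_0)-R(g_{j_0})\le2\Delta-\tfrac12\|\widehat f_0-g_{j_0}\|^2.$$

Expanding the square also gives

$$R(g_{j_0})-R(g)\le2\langle y-\widehat f_0,g-g_{j_0}\rangle+\tfrac12\|\widehat f_0-g_{j_0}\|^2+2\|g-g_{j_0}\|^2.$$

Define

$$v_A=\int(y-\widehat f_0)\phi_A\,\mathrm dP,\qquad\gamma_j=\sum_{A\in\mathcal A_j}|v_A|.$$

Add the two inequalities, write $g-g_{j_0}=(g-g_J)+\sum_{j_0<j\le J}(g_j-g_{j-1})$, and use (3.3). This yields

$$\mathbb ER(\widehat f_0)-R(g)\le C\varepsilon+C\sum_{j_0<j\le J}\alpha_j\,\mathbb E\gamma_j.\tag{3.4}$$

We next show that whenever this sum is large, $\widehat f_0$ can be improved by enough to compensate for it.

▷ *Local corrections.* For $A\in\mathcal A_j$, let $M_A$ be the number of observations of $D^1$ with $WX_i\in A$. Set

$$S_A=\sum_{(X_i,Y_i)\in D^2}\big(Y_i-\widehat f_0(WX_i)\big)\phi_A(WX_i).$$

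For $j_0<j\le J$ and $0\le\tau\le1/2$, define

$$\widehat f_{j,\tau}=\widehat f_0+\sum_{A\in\mathcal A_j}c_A\,S_A\cdot\phi_A,\qquad c_A=\frac\tau{1+M_A}.$$

Write $\nu_A=nP(Wx\in A)$. The residuals are bounded by $4$, so $n|v_A|\le4\nu_A$. By independence,

$$\mathbb E[S_A\mid D^1]=nv_A,\qquad\mathbb E[|S_A|^2\mid D^1]\le n^2|v_A|^2+16\nu_A.$$

Expanding the risk, and separating the cubes on which $c_A\nu_A>1$, we obtain

$$\begin{aligned}\mathbb E\big[R(\widehat f_0)-R(\widehat f_{j,\tau})\mid D^1\big]&\ge\sum_A\Big((2-c_A\nu_A)\,c_An|v_A|^2-\frac{16}nc_A^2\nu_A^2\Big)\\&\ge\sum_Ac_An|v_A|^2-\frac{16}n\sum_Ac_A^2\nu_A^2\big(1+\nu_A\mathbf 1_{\{c_A\nu_A>1\}}\big).\end{aligned}\tag{3.5}$$

Since $\sum_A(1+M_A)=N_j+n$, the Cauchy–Schwarz inequality bounds the first sum from below by $\tau\gamma_j^2/(1+q_j)$.

For the second sum, $M_A$ is a sum of independent Bernoulli variables with total mean $\nu_A$. Hence $\mathbb P(M_A<\nu_A/2)\le e^{-\nu_A/8}$. Outside this event, $c_A\nu_A\le\tau\min\{\nu_A,2\}\le1$. Each term of the second sum thus has expectation at most

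$$\tau^2\Big(\min\{\nu_A,2\}^2+\nu_A^2(1+\nu_A)e^{-\nu_A/8}\Big)\le C\tau^2\min\{\nu_A,1\}.$$

As $\sum_A\min\{\nu_A,1\}\le\min\{n,N_j\}$, inequality (3.5) gives

$$\mathbb E\big[R(\widehat f_0)-R(\widehat f_{j,\tau})\big]\ge\frac{\tau\,\mathbb E\gamma_j^2}{1+q_j}-C\tau^2\min\{q_j,1\}.\tag{3.6}$$

▷ *Comparison of the gain with the loss.* Restrict $\tau$ to the grid made of $0$ and the powers of two in $[1/(2n),1/2]$. Put

$$G=\varepsilon+\max_{j,\tau}\mathbb E\big[R(\widehat f_0)-R(\widehat f_{j,\tau})\big],$$

so that $\varepsilon\le G\le17$. For each $j$, the number $\tau_j=\min\{1/2,\sqrt{G/\min\{q_j,1\}}\}$ is at least $1/n$. The grid therefore meets $[\tau_j/2,\tau_j]$. Using such a value in (3.6) gives

$$\mathbb E\gamma_j^2\le C(1+q_j)\Big(G+\sqrt{G\min\{q_j,1\}}\Big)\le C\Big(G+\sqrt G\,\big(q_j^{1/2}+q_j\big)\Big).$$

By (3.2), with sums over $j_0<j\le J$,

$$\sum_j\alpha_j\le C\varepsilon^{1/2},\qquad\sum_j\alpha_jq_j^{1/4}\le C\varepsilon^{5/8}\sum_j\alpha_j^{1/4}\le C\varepsilon^{3/4},$$

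$$\sum_j\alpha_jq_j^{1/2}\le C\varepsilon^{5/4}\sum_j\alpha_j^{-1/2}\le C\varepsilon^{3/4}.$$

Inserting these estimates in (3.4) and applying Young's inequality, we conclude that

$$\min_{j,\tau}\mathbb ER(\widehat f_{j,\tau})-R(g)\le C\varepsilon+C\varepsilon^{1/2}G^{1/2}+C\varepsilon^{3/4}G^{1/4}-G\le C'\varepsilon.\tag{3.7}$$

▷ *Selection of the index.* The estimators $\widehat f_{j,\tau}$ depend on $W$ and on the data, but not on $g$. Let $W$ range over a grid of $[-1,1]^{k\times d}$ with mesh $\varepsilon^{1/\min\{s,1\}}$. Rounding $W$ to this grid changes $g(Wx)$, and hence its risk, by at most $C\varepsilon$.

There are at most $Cn^C$ triples $(W,j,\tau)$. Truncate the corresponding estimators to $[-2,2]$, and apply the star estimator to this finite family using $D^3$. Conditionally on $D^1$ and $D^2$, Lemma 2.4(b) bounds the additional risk by $C\log(en)/n\le C\varepsilon$. Together with (3.7), this proves the upper bound. □

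#### 3.2.2 The lower bounds

Fix a smooth function $\psi$ with compact support in $(0,1)^k$, with values in $[0,1]$, and equal to $1$ at the centre. Divide $[0,1)^k$ into $L^k$ equal cubes $A$, with lower corners $u_A$. For coefficients $\theta_A\in[-1,1]$, let $g_\theta$ be the $\mathbb Z^k$-periodic extension of

$$\beta\sum_A\theta_A\,\psi\big(L(u-u_A)\big),\qquad\beta=c_1L^{-s}.\tag{3.8}$$

If $c_1\in(0,1]$ is small enough, then $g_\theta\in\Sigma^s$ for all $L$ and $\theta$. We identify the centres of the cubes with points of $\mathcal X$ by appending zeros.

▷ *The rate $m^{-2/(2+p)}$.* Let $\mu$ be uniform on the centres, with $L^k\ge8$. The Varshamov–Gilbert lemma [Tsy09, Lemma 2.9] gives at least $2^{L^k/8}$ sign vectors at pairwise Hamming distance at least $L^k/8$. The corresponding functions have $L^2(\mu)$-distances in $[\beta/\sqrt2,2\beta]$.

For $L=\lceil Cm^{1/(2s+k)}\rceil$ with $C$ large, the conclusion of Lemma 2.6 fails for $t=\beta/\sqrt2$. Therefore $\mathcal E_m^{\rm iid}(\mathcal M_0)>\beta^2/16\ge cm^{-2/(2+p)}$.

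▷ *The rate $m^{-2/(2p-1)}$, for $p>3$.* Take $L=\lceil Cm^{2/(2k-s)}\rceil$, so that $L^k\ge m$. Apply Lemma 2.5 to the $L^k$ centres, with $f_0=0$. The choice $\theta=\sigma/2$ gives

$$\beta/4\le2\,\mathcal E_m^{\rm iid}(\mathcal M_0)+49m^2L^{-2k}.$$

For $C$ large, the last term is at most $\beta/8$. Hence $\mathcal E_m^{\rm iid}(\mathcal M_0)\ge\beta/16\ge cm^{-2/(2p-1)}$. □

### 3.3 Proof of Theorem 3.2

The net of Remark 3.5 gives $H(r)\le Cr^{-p}$, so the upper bounds follow from Lemma 2.4(d). For $p\le2$, the lower bound follows from Theorem 3.1. Assume now that $p>2$. We set the last $d-2k$ coordinates to zero and write $x=(z,t)\in[0,1]^k\times[0,1]^k$.

▷ *Random laws.* Draw independently a matrix $V$ uniform on $[0,1]^{k\times k}$, points $U_1,\dots,U_n$ uniform on $[0,1)^k$, and signs $\sigma_1,\dots,\sigma_n$. Given these, let $P_i$ be the law of

$$X=\big((U_i+VT)\bmod1,\ T\big),\qquad Y=\sigma_i,$$

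where $T$ is uniform on $[0,1]^k$. It suffices to bound from below the excess risk of an arbitrary bounded estimator $\widehat f$, averaged over this choice of laws.

▷ *The gain of the best function.* Let $W=[I_k,-V,0]$. Under $P_i$ we have $WX\in U_i+\mathbb Z^k$. Thus, for $f(x)=g_\theta(Wx)$ with $g_\theta$ as in (3.8),

$$R(0)-R(f)=\frac1n\sum_i\big(2\sigma_ig_\theta(U_i)-g_\theta(U_i)^2\big).$$

Take $L=\lceil n^{1/k}\rceil$. Put $\theta_A=\sigma_i$ if $U_i$ is the only one of the $n$ points in $A$, and $\theta_A=0$ on all other cubes. The $i$-th summand is then at least $|g_\theta(U_i)|$. Consequently,

$$\mathbb E\Big[R(0)-\inf_{\mathcal M}R\Big]\ge\beta\,(1-L^{-k})^{n-1}\int\psi\ \ge\ cn^{-1/p}.\tag{3.9}$$

▷ *The sample is independent of the index.* Write $X_i=(Z_i,T_i)$. Given $V$, the $T_i$ and the $\sigma_i$, the points $Z_i=(U_i+VT_i)\bmod1$ are independent and uniform. Hence $V$, the $Z_i$, the $T_i$ and the $\sigma_i$ are all independent.

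A fresh covariate from $P_i$ has the form

$$\Big(\big(Z_i+V(T-T_i)\big)\bmod1,\ T\Big).$$

Condition on the sample and on $T=t\ne T_i$. Fix also all the columns of $V$ except one corresponding to a coordinate of $t-T_i$ of largest absolute value. The first component is then uniform on a cube of side $|t-T_i|_\infty\le1$ in the torus. It follows that, given the sample, the fresh covariate has a density $\pi_i$ which depends only on $X_i$ and satisfies

$$\pi_i(z,t)\le|t-T_i|_\infty^{-k}.$$

▷ *The gain of an estimator.* We have

$$\mathbb E\big[R(0)-R(\widehat f)\big]=\mathbb E\,\frac1n\sum_i\int\big(2\sigma_i\widehat f-\widehat f^{\,2}\big)\pi_i\,\mathrm dx.$$

Let $\delta=n^{-1/(2k)}$. The region $|t-T_i|_\infty<\delta$ has $\pi_i$-mass at most $(2\delta)^k$, and $2\sigma_i\widehat f-\widehat f^{\,2}\le1$. These regions therefore contribute at most $(2\delta)^k$.

Let $\pi_i'\le\delta^{-k}$ be the restriction of $\pi_i$ to the complementary region. Maximize over the value of $\widehat f$ at each point, and then average over the signs, which are independent of the $\pi_i'$. With the convention $0/0=0$, the remaining contribution is at most

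$$\mathbb E\int\frac{(\sum_i\sigma_i\pi_i')^2}{n\sum_i\pi_i'}\,\mathrm dx=\mathbb E\int\frac{\sum_i(\pi_i')^2}{n\sum_i\pi_i'}\,\mathrm dx\le\frac{\delta^{-k}}n.$$

Altogether,

$$\mathbb E\big[R(0)-R(\widehat f)\big]\le(2^k+1)\,n^{-1/2}.\tag{3.10}$$

▷ *Conclusion.* Subtracting (3.10) from (3.9) gives $\mathcal E_n^{\rm ind}(\mathcal M)\ge cn^{-1/p}-Cn^{-1/2}$. Since $p>2$, this proves the claim for large $n$. The finitely many remaining values are covered by the positivity of the i.i.d. regret. □

**Remark 3.6.** The laws $P_i$ above are almost surely carried by disjoint sets of covariates. The response is therefore one deterministic function of $X$, common to all $i$. Variation of the design laws alone produces the separation.

### 3.4 Proof of Corollary 3.3

Necessity follows from $\mathcal E_n^{\rm iid}\le\mathcal E_n^{\rm ind}$, Theorem 2.2 and the continuity of $\Psi$.

For sufficiency, take $k=1$ and $d=2$. If $1<a\le2$, the model $\mathcal M$ with $p=2a-2$ has exponents $(a,a)$. Assume now that $2<a\le b\le\Psi(a)$.

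▷ *A family of parities.* Identify the cubes $\{0,1\}^N$, $N\ge1$, with disjoint finite subsets of $[0,1]^2$. Let $\mathcal P$ consist of the zero function and of the functions $x\mapsto N^{-1/a}(-1)^{\theta\cdot x}$ on $\{0,1\}^N$, extended by zero, where $\theta\in\{0,1\}^N$. Those with $N\ge r^{-a}$ are uniformly within $r$ of zero, so $\mathcal P$ has entropy $O(r^{-a})$. Lemma 2.4(d) gives $\mathcal E_n^{\rm ind}(\mathcal P)=O(n^{-1/a})$.

Conversely, take $N=2n$, let $\theta$ and $X$ be independent and uniform on $\{0,1\}^N$, and let $Y=(-1)^{\theta\cdot X}$. With probability at least $1-2^{-n}$, a fresh covariate lies outside the span modulo $2$ of the observed ones. Its label is then conditionally a fair sign. On average, an estimator thus improves on the zero function by at most $2^{-n}$, while a member of $\mathcal P$ improves on it by at least $(2n)^{-1/a}$. Hence $\mathcal E_n^{\rm iid}(\mathcal P)\ge(2n)^{-1/a}-2^{-n}$.

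▷ *Taking a union.* Let $\mathcal F=\mathcal P\cup\mathcal M$, where $\mathcal M$ has $p=b$. Its entropy is $O(r^{-b})$, so Lemma 2.4(d) and Theorem 3.2 give $b(\mathcal F)=b$.

The condition $b\le\Psi(a)$ means that $\max\{1+b/2,\,b-1/2\}\le a$. By Theorem 3.1, $\mathcal E_n^{\rm iid}(\mathcal M)=O(n^{-1/a})$. Run the estimators for $\mathcal P$ and $\mathcal M$ on one half of an i.i.d. sample, and combine them on the other half by Lemma 2.4(b). This gives $\mathcal E_n^{\rm iid}(\mathcal F)=O(n^{-1/a})$. With the lower bound for $\mathcal P$, we conclude that $a(\mathcal F)=a$. □

## References

[Aud07] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems* 20, 2007.

[BG19] D. Barrera and E. Gobet. Quantitative bounds for concentration-of-measure inequalities and empirical regression: the independent case. *Journal of Complexity*, 52, 2019.

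[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[DK16] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *IEEE Symposium on Foundations of Computer Science*, 2016.

[GKKW02] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[GKS95] S. A. Goldman, M. J. Kearns, and R. E. Schapire. On the sample complexity of weakly learning. *Information and Computation*, 117, 1995.

[GL07] S. Gaïffas and G. Lecué. Optimal rates and adaptation in the single-index model using aggregation. *Electronic Journal of Statistics*, 1, 2007.

[GPSV23] S. Garg, C. Pabbaraju, K. Shiragur, and G. Valiant. Testing with non-identically distributed samples. arXiv:2311.11194, 2023.

[HK22] S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *The Annals of Statistics*, 50, 2022.

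[LRS15] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*, 2015.

[MZ03] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

[RST17] A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23, 2017.

[Sto82] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10, 1982.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Val11] P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40, 2011.

[VW96] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[Wai19] M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

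[YB99] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27, 1999.
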